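\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Sharp Tail Condition for the Chernoff Index\\ in Tests of Separate Parametric Families}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For two separate smooth families with compact parameter spaces, Li, Liu and Ying showed that the maximal error probabilities of the generalized likelihood ratio test decay at the optimal exponential rate $\rho$, the smallest pairwise Chernoff index. They assumed a super-polynomial tail bound on the supremum of the score. We determine how far this assumption can be weakened. If the tail is $O(s^{-p})$ and the parameter spaces are smooth compact domains of dimension $d$, the worst-case fraction of $\rho$ attained by the test is exactly $\min(1,p/d)$. The same holds for the Bayes factor with prior densities bounded above and below. The lower bound applies to every test that uses the likelihoods only near the two maximum likelihood estimates, including Cox's original test, although other tests attain $\rho$. For a simple null, and for composite nulls under a condition on the likelihood envelopes, we also find the exact type I error exponent without any tail assumption. In a $d$-variate regression with Student $t_\nu$ errors and a scalar covariate of tail index $\alpha$, the likelihood ratio test between two disjoint balls of coefficients attains $\rho$ if and only if $d\le 2\alpha+\nu$, whereas the Bayes factor attains it for every $d$.
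\end{abstract}

\section{Introduction}

The problem of choosing between two separate parametric families goes back to \citet{cox61,cox62}. One observes an independent sample $X_1,\dots,X_n$ from a density $f$ relative to a $\sigma$-finite measure $\mu$ and tests
\[
H_0: f\in\{g_\theta:\theta\in\Theta\}\qquad\text{against}\qquad H_1: f\in\{h_\gamma:\gamma\in\Gamma\},
\]
where no distribution lies in both families. The usual statistics are the generalized likelihood ratio and, given priors $\pi_g$ and $\pi_h$, the Bayes factor:
\[
LR_n=\frac{\max_\gamma\prod_{i=1}^n h_\gamma(X_i)}{\max_\theta\prod_{i=1}^n g_\theta(X_i)},
\qquad
BF_n=\frac{m_h}{m_g}=\frac{\int\prod_{i=1}^n h_\gamma(X_i)\,\pi_h(d\gamma)}{\int\prod_{i=1}^n g_\theta(X_i)\,\pi_g(d\theta)}.
\]
Cox centered $\log LR_n$ at its mean under the fitted null distribution. \citet{vuong} normalized it by an empirical standard deviation, and criteria such as that of \citet{schwarz} add a penalty to it.

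For simple hypotheses $g_\theta$ and $h_\gamma$, the best exponential rate that the two error probabilities can share is the index $\rho_{\theta\gamma}$ of \citet{chernoff}. \citet{lly} proved that both maximal error probabilities of the test $\{LR_n>1\}$ decay at the rate $\rho=\min_{\theta,\gamma}\rho_{\theta\gamma}$, and they stated the same conclusion for $\{BF_n>1\}$ (Theorems 4 and 7 of their arXiv version). No test has a better rate, so the room for improvement lies in the assumptions. Apart from separation and smooth compact parameter spaces, they require that the maximal score
\begin{equation}\label{S}
S(x)=\max\Big\{\sup_\theta|\nabla_\theta\log g_\theta(x)|,\ \sup_\gamma|\nabla_\gamma\log h_\gamma(x)|\Big\}
\end{equation}
satisfy $P(S>s)\le \exp\{-(\log s)^{1+\eta}\}$ for some $\eta>0$ and all large $s$, uniformly over both families. This forces all moments of $S$ to be finite. It typically rules out regression models whose covariates have polynomial tails.

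Sufficient conditions for large deviations optimality of likelihood ratio tests have a long history; see \citet{hoeffding}, \citet{bahadur} and \citet{br}. \citet{rukhin} treated Bahadur efficiency for separate families. \citet{birge} studied the best exponential rates among all tests, and \citet{ve} give finite sample bounds for convex classes. On the negative side, \citet{zzm} showed that the generalized likelihood ratio test can fail to be optimal against individual alternatives on a finite alphabet. \citet{msw} gave a countable alternative for which no test attains the worst pairwise exponent. Narrow peaks of the likelihood are also known to cause inconsistency of maximum likelihood \citep{ferguson,lecam90}. We are not aware of an earlier result that identifies the tail condition needed for the rate $\rho$, or that determines the rate when the condition fails.

This paper addresses both questions. Suppose that the parameter spaces are smooth compact domains of dimension $d$ and that $P(S>s)=O(s^{-p})$ uniformly. We show that the likelihood ratio test, and the Bayes factor with prior densities bounded above and below, attain at least the rate
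\[
\min(1,p/d)\times\rho .
\]
Thus $d$ moments of the score are enough. Our main result is a construction showing that the factor $p/d$ is best possible for every $d$ and every $p<d$. For the families constructed, the loss cannot be removed by changing the threshold, centering, studentizing, adding an information criterion penalty or calibrating by the parametric bootstrap. It is shared by all tests that examine the likelihoods only near their maximizers. Other tests still attain $\rho$ for these families.

We then consider individual pairs of families. When the null is simple, or more generally when the two likelihoods have no peaks at the same observation, we compute the type I error exponent of the likelihood ratio test for positive densities that are continuous on compact parameter spaces. The answer is Chernoff's formula with the tilting parameter restricted to an interval determined by the likelihood envelope. This gives a phase transition in multivariate regression with Student errors and a heavy-tailed covariate. Above a critical dimension, maximizing the likelihood is exponentially worse than integrating it, even when the Fisher information is finite.

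Section~\ref{SecMain} contains the worst-case results and Section~\ref{SecExact} the exact exponent. The regression model is treated in Section~\ref{SecReg}, and Section~\ref{SecEnd} concludes. All proofs are in the appendices.

\section{Main results}\label{SecMain}

\subsection{The Chernoff index of a test -- a review}

The following condition is in force throughout.
\begin{itemize}
\item[B1] The sets $\Theta\subset\R^{d_g}$ and $\Gamma\subset\R^{d_h}$ are compact. For every $x$, the densities $g_\theta(x)$ and $h_\gamma(x)$ are positive and continuous in their parameters. No distribution belongs to both families.
\end{itemize}
For $0\le z\le1$ put
\[
M_{\theta\gamma}(z)=\int g_\theta^{1-z}h_\gamma^z\,d\mu,\qquad
\psi_{\theta\gamma}(z)=-\log M_{\theta\gamma}(z),\qquad
\rho_{\theta\gamma}=\max_{0\le z\le1}\psi_{\theta\gamma}(z).
\]
Under B1 the minimum $\rho=\min_{\theta,\gamma}\rho_{\theta\gamma}$ is attained, positive and finite. For a sequence of possibly randomized tests, let $C_n$ be the event that $H_0$ is rejected, and let
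\[
R(C_n)=\max\Big\{\sup_\theta P_{g_\theta}(C_n),\ \sup_\gamma P_{h_\gamma}(C_n^c)\Big\}.
\]
We call $\liminf_n -n^{-1}\log R(C_n)$ the \emph{index} of the test. The index divided by $\rho$ is its \emph{efficiency}. The next statement shows that $\rho$ is the right benchmark whatever the tail of the score.

\begin{proposition}\label{PropBench}
Under B1, no test has index greater than $\rho$, and some test has index $\rho$. Every test of index $\rho$ satisfies
\begin{equation}\label{both}
\log\sup_\theta P_{g_\theta}(C_n)\sim\log\sup_\gamma P_{h_\gamma}(C_n^c)\sim-n\rho .
\end{equation}
\end{proposition}

Here $a_n\sim b_n$ means $a_n/b_n\to1$. We claim no novelty for Proposition~\ref{PropBench}. Its proof combines the clipped likelihood ratios of \citet{huber} with a covering argument in the manner of \citet{lecam73} and \citet{birge}.

\subsection{Guaranteed efficiency under polynomial tails}

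We add two conditions, the second of which involves a number $p>0$.
\begin{itemize}
\item[B2] Each of $\Theta$ and $\Gamma$ is the closure of a bounded open set with continuously differentiable boundary. The densities are continuously differentiable in their parameters. We write $d=\max(d_g,d_h)$.
\item[B3] There is a constant $K$ such that $P_f(S>s)\le Ks^{-p}$ for all $s>0$ and all $f$ in either family, where $S$ is given by \eqref{S}.
\end{itemize}
We call a prior \emph{regular} if it has a Lebesgue density bounded away from zero and infinity on its parameter space.

\begin{theorem}\label{ThmGuar}
Under B1--B3, the test $\{LR_n>1\}$ has efficiency at least $\min(1,p/d)$. So does the test $\{BF_n>1\}$ for regular priors. In particular, both satisfy \eqref{both} if $p\ge d$.
\end{theorem}

The tail assumption of \citet{lly} implies B3 for every $p$. Like them, we compare the maximum of the likelihood with its integral. They discard the event that the score is large, which requires that event to be super-exponentially rare. We keep the score inside the Chernoff bound. Moments of order exceeding the dimension are familiar as sufficient conditions in the theory of likelihood random fields \citep{ih}. The next subsection shows that here the dependence on the dimension is necessary.

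\subsection{A matching lower bound}

\begin{definition}[Local test]
Two samples $(x_i)_{i\le n}$ and $(x_i')_{i\le n}$ have the \emph{same fits} if
\begin{enumerate}
\item they have the same set of maximum likelihood estimates in $\Theta$, and the same set in $\Gamma$;
\item $g_\theta(x_i)=g_\theta(x_i')$ and $h_\gamma(x_i)=h_\gamma(x_i')$ for every $i$, and for all $\theta$ and $\gamma$ within distance $1/2$ of the respective sets of estimates.
\end{enumerate}
A test is \emph{local} if it rejects with the same probability on any two samples with the same fits.
\end{definition}

A local test may use full knowledge of the two families. It may also use the estimates $\hat\theta$ and $\hat\gamma$, and the fitted log-likelihood of each observation together with all of its derivatives. Suppose that ties among maximizers are broken by a fixed rule. Then the class contains the likelihood ratio test with any threshold, the tests of Cox and Vuong, and their parametric bootstrap versions. It also contains selection by AIC or BIC, and by Laplace approximations to the Bayes factor at $(\hat\theta,\hat\gamma)$. Rescaling the parameters replaces the radius $1/2$ in the next theorem by any other fixed number.

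\begin{theorem}\label{ThmLower}
Let $d\ge1$, $0<p<d$ and $\eps>0$. There are two identifiable families, each indexed by the closed unit ball of $\R^d$ and infinitely differentiable in the parameter, that satisfy B1--B3 and have the following properties.
\begin{enumerate}
\item[(i)] For every $n\ge1$, every local test satisfies
\begin{equation}\label{lower}
R(C_n)\ge\exp\{-n(p/d+\eps)\rho\}.
\end{equation}
\item[(ii)] For any regular priors and any thresholds $\lambda_n$, the test $C_n=\{BF_n>\lambda_n\}$ satisfies \eqref{lower} for all large $n$.
\end{enumerate}
\end{theorem}

Theorems \ref{ThmGuar} and \ref{ThmLower} together show that the plain likelihood ratio test has the best worst-case efficiency among local tests. By Proposition~\ref{PropBench}, full efficiency is possible for the same families, but only with a test that is not local once $p/d+\eps<1$.

The ratio $p/d$ has a simple interpretation. An observation with score $e^{ns}$ may occur with probability $e^{-nps}$. Its likelihood can have a peak of width $e^{-ns}$ and height $e^{nds}$. Each unit of spurious log-likelihood therefore costs only $p/d$ units of log-probability. For part (i), one such observation moves both estimates to a region where the remaining data do not distinguish the hypotheses. For part (ii), one observation confines the likelihood of the true family to an exponentially small set, which lowers its marginal likelihood.

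\subsection{The weakest tail condition}

The same construction settles the question for an arbitrary tail bound.

\begin{corollary}\label{CorTail}
Let $\tau:(0,\infty)\to(0,1]$ be nonincreasing and tend to zero at infinity, and put
\[
p_\tau=\liminf_{s\to\infty}\frac{-\log\tau(s)}{\log s}\in[0,\infty].
\]
Consider all pairs of families that satisfy B1 and B2 with $d_g=d_h=d$, and for which $\sup_fP_f(S>s)\le\tau(s)$ for all large $s$. The infimum over these pairs of the efficiency of $\{LR_n>1\}$ equals $\min(1,p_\tau/d)$. The same is true of $\{BF_n>1\}$ with uniform priors.
\end{corollary}

Thus $\tau(s)$ can replace $\exp\{-(\log s)^{1+\eta}\}$ in the theorems of \citet{lly} if and only if $\tau(s)\le s^{-d+o(1)}$.

\begin{remark}
The observations in our examples are vectors. A Borel isomorphism makes them real-valued without changing any likelihood. In the proof of Theorem~\ref{ThmLower}, $\rho$ is large when $\eps$ is small. Section~\ref{SecReg} shows that efficiency can also be lost when $\rho$ is arbitrarily small.
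\end{remark}

\section{Results without a tail condition}\label{SecExact}

\subsection{The exact exponent of the likelihood ratio test}

We now drop B2 and B3. Neighborhoods are always relatively open in the parameter space. Define the envelopes
\[
G(x)=\max_{\theta\in\Theta}g_\theta(x),\qquad H_B(x)=\sup_{\gamma\in B}h_\gamma(x),\qquad H=H_\Gamma ,
\]
and the local integrability exponent
\[
\kappa(\gamma)=\sup\Big\{z\in[0,1]:\ \sup_\theta E_{g_\theta}\{(H_B/g_\theta)^z\}<\infty\text{ for some neighborhood $B$ of $\gamma$}\Big\}.
\]
The \emph{truncated Chernoff index} is
\begin{equation}\label{trunc}
\rho_I=\inf_{\theta,\gamma}\ \max_{0\le z\le\kappa(\gamma)}\psi_{\theta\gamma}(z)\ \le\ \rho .
\end{equation}
A peak in the numerator of $LR_n$ may be cancelled by a peak in the denominator. The following condition excludes this.
\begin{itemize}
\item[B4] There is $K_0\ge1$ such that $\min\{G(x),H(x)\}\le K_0\,g_\theta(x)$ for all $x$ and $\theta$.
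\end{itemize}
For a simple null, B4 holds automatically with $K_0=1$.

\begin{theorem}\label{ThmExact}
Under B1,
\[
\liminf_{n\to\infty}-\frac1n\log\sup_\theta P_{g_\theta}(LR_n>1)\ \ge\ \rho_I ,
\]
with equality if B4 holds as well. Both statements remain true for the event $\{LR_n\ge1\}$.
\end{theorem}

The inequality follows the method of \citet{bahadur}, which bounds fractional moments of local envelopes. The new part is the equality. Its proof joins exponential tilting of $n-1$ observations to the single large jump familiar from sums of heavy-tailed variables.

For a simple null, the type II error probability of $\{LR_n>1\}$ is at most $e^{-n\rho}$ by Chernoff's bound. The index of the test is then exactly $\rho_I$. Hence, under B1 alone, the conclusion of Lemma 3 of \citet{lly} holds if and only if $\rho_I=\rho$.

\subsection{The Bayes factor}

Under the same conditions, the exponent of the Bayes factor is not truncated.

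\begin{theorem}\label{ThmBayes}
Under B1 and B4, if both priors have full support, then
\[
\liminf_{n\to\infty}-\frac1n\log\sup_\theta P_{g_\theta}(BF_n\ge1)\ \ge\ \rho .
\]
\end{theorem}

Thus, if B4 holds and $\rho_I<\rho$, the two tests have different type I error exponents. The usual approximation $\log BF_n=\log LR_n+O(\log n)$ then cannot be used to transfer error rates from one to the other.

\section{Application to regression with Student errors}\label{SecReg}

Let $X=(W,Y)$, where
\begin{equation}\label{model}
Y=W\beta+\epsilon,\qquad Y,\beta\in\R^d .
\end{equation}
The scalar covariate $W$ has a fixed law with $P(|W|>w)\sim c_0w^{-\alpha}$ as $w\to\infty$, for some $\alpha,c_0>0$. The error $\epsilon$ is independent of $W$ and has the $d$-variate Student density
\[
\phi(|y|),\qquad \phi(s)=\phi(0)(1+s^2/\nu)^{-(\nu+d)/2},
\]
with $\nu>0$ known. We test $\beta\in\Theta$ against $\beta\in\Gamma$, where $\Theta$ and $\Gamma$ are closed balls of positive radii at distance $\Delta>0$ from each other. With $e_1$ the first coordinate vector, put
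\[
\psi_\Delta(z)=-\log E\int\phi(|y|)^{1-z}\phi(|y-W\Delta e_1|)^z\,dy,
\qquad
\kappa_*=\frac{\alpha+\nu}{d+\nu}.
\]

\begin{theorem}\label{ThmReg}
In this testing problem $\rho=\psi_\Delta(1/2)$, and the following hold.
\begin{enumerate}
\item[(i)] For priors with full support, $\{BF_n>1\}$ has index $\rho$.
\item[(ii)] The likelihood ratio test satisfies
\[
\log\sup_\theta P_{g_\theta}(LR_n>1)\sim\log\sup_\gamma P_{h_\gamma}(LR_n\le1)\sim-n\,\psi_\Delta\big(\min\{\kappa_*,1/2\}\big),
\]
and no other sequence of thresholds gives a larger index. Its efficiency equals one if and only if $d\le2\alpha+\nu$.
\item[(iii)] If $\alpha>2$ and $d>2\alpha+\nu$, its efficiency tends to $4\kappa_*(1-\kappa_*)<1$ as $\Delta\to0$.
\end{enumerate}
\end{theorem}

\begin{example}
Take a Cauchy covariate and multivariate Cauchy errors, so that $\alpha=\nu=1$. The likelihood ratio test attains $\rho$ in dimensions one, two and three, and in no higher dimension.
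\end{example}

\begin{example}
Take $\alpha=\nu=3$. The covariate and the errors have finite variances, the likelihood is real analytic, and the Fisher information is finite and nonsingular. The likelihood ratio test attains $\rho$ exactly when $d\le9$. As $\Delta\to0$, its efficiency tends to $0.75$ for $d=21$ and to $0.36$ for $d=57$. This limit tends to zero as $d\to\infty$.
\end{example}

\section{Concluding remarks}\label{SecEnd}

For smooth separate families on compact domains, a tail bound on the maximal score guarantees the generalized Chernoff index exactly when its polynomial order reaches the dimension. Below that order, the guaranteed efficiency is the ratio of the two, and no local test improves on it in the worst case.

Two matters are not settled here. The equality in Theorem~\ref{ThmExact} uses B4, and we have no exact formula when both likelihoods can peak at the same observation. Also, the fully efficient test of Proposition~\ref{PropBench} searches over fine nets of the two families, and we have not studied its computation.

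\appendix

\section{Preliminaries and proof of Proposition \ref{PropBench}}

We write $D(\cdot\|\cdot)$ for the Kullback--Leibler divergence. The letters $c$ and $K$ without subscripts denote positive constants that do not depend on $n$ and may change between occurrences. We use four standard facts.

\paragraph{Continuity and tilting.}
By B1 and Scheff\'e's lemma, both families are continuous in $L^1(\mu)$. Since $g^{1-z}h^z\le g+h$, the generalized dominated convergence theorem shows that $M_{\theta\gamma}(z)$ is jointly continuous on $\Theta\times\Gamma\times[0,1]$. The function $\psi=\psi_{\theta\gamma}$ vanishes at $0$ and $1$, and it is smooth and strictly concave in between. It has a unique maximizer $z_{\theta\gamma}\in(0,1)$. For $0<z<1$, the law $Q_z$ with density proportional to $g_\theta^{1-z}h_\gamma^z$ satisfies
\begin{equation}\label{tilt}
D(Q_z\|g_\theta)=\psi(z)-z\psi'(z),\qquad D(Q_z\|h_\gamma)=\psi(z)+(1-z)\psi'(z).
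\end{equation}
For any law $Q$, Jensen's inequality gives $(1-z)D(Q\|g_\theta)+zD(Q\|h_\gamma)\ge\psi(z)$. Hence
\begin{equation}\label{jensen}
\max\{D(Q\|g_\theta),D(Q\|h_\gamma)\}\ge\rho_{\theta\gamma}.
\end{equation}

\paragraph{Change of measure.}
If $D(Q\|P)<\infty$ and $Q^n(E_n)$ is bounded away from zero along a sequence of $n$, then along that sequence
\begin{equation}\label{com}
P^n(E_n)\ge\exp\{-nD(Q\|P)-o(n)\}.
\end{equation}
This follows from the law of large numbers for $\log(dQ/dP)$ under $Q$.

\paragraph{Covering.}
Suppose that each $(\theta,\gamma)$ is assigned a number $z$ and neighborhoods $A\ni\theta$ and $B\ni\gamma$. Finitely many of the products, say $A_j\times B_j$ with numbers $z_j$ for $j\le N$, cover $\Theta\times\Gamma$. For every $\theta$, the sets $B_j$ with $j\in J(\theta)=\{j:\theta\in A_j\}$ then cover $\Gamma$. If $\pi_h$ has full support, let $m_j$ be the marginal likelihood under $\pi_h$ conditioned on $B_j$. Then
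\begin{equation}\label{cover}
m_h\le N\max_{j\in J(\theta)}m_j .
\end{equation}

\paragraph{Mixtures of products.}
The last fact is a form of the inequality for affinities of convex hulls; see \citet{lecam86}. Let $\mathcal H(B)$ be the set of mixtures of the densities $h_\gamma$, $\gamma\in B$.

\begin{lemma}\label{LemProd}
Let $\pi$ be a probability on $B$ and let $m(x_1,\dots,x_n)=\int\prod_ih_\gamma(x_i)\,\pi(d\gamma)$. For $0<z<1$ and nonnegative functions $u_1,\dots,u_n$,
\[
\int m^z\prod_{i=1}^nu_i(x_i)\,d\mu^n\le\prod_{i=1}^n\ \sup_{f\in\mathcal H(B)}\int f^zu_i\,d\mu .
\]
\end{lemma}

\begin{proof}
We have $m(x_1,\dots,x_n)=m(x_1,\dots,x_{n-1})f(x_n)$, where the predictive density $f$ lies in $\mathcal H(B)$. Integrate out $x_n$ and use induction.
\end{proof}

\begin{proof}[Proof of Proposition \ref{PropBench}]
Take a test of index at least $\rho$, and a pair with $\rho_{\theta\gamma}=\rho$. For $0<z<z_{\theta\gamma}$, \eqref{tilt} gives $D(Q_z\|g_\theta)<\rho$. By \eqref{com}, $Q_z^n(C_n)\to0$. Applying \eqref{com} to $C_n^c$ and letting $z\uparrow z_{\theta\gamma}$, we get $P_{h_\gamma}(C_n^c)\ge e^{-n\rho-o(n)}$. The type I error is treated symmetrically. This proves \eqref{both} and shows that the index cannot exceed $\rho$.

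For attainability, fix $0<\eps<1$ and $a>0$. Choose finite $e^{-2a}$-nets $\{g_{\theta_j}\}$ and $\{h_{\gamma_k}\}$ of the two families in $L^1(\mu)$. Let $l_{jk}$ be $\log(h_{\gamma_k}/g_{\theta_j})$ clipped to $[-a,a]$, and reject when $\max_k\min_j\sum_il_{jk}(X_i)>0$.

At $z=(1-\eps)z_{\theta_j\gamma_k}+\eps/2$, concavity gives $\psi_{\theta_j\gamma_k}(z)\ge(1-\eps)\rho$. If $g_\theta$ is within $e^{-2a}$ of $g_{\theta_j}$, it follows that
\[
E_{g_\theta}e^{zl_{jk}}\le b:=e^{-(1-\eps)\rho}+e^{-\eps a/2}+e^{-a}.
\]
Rejection implies $\sum_il_{jk}(X_i)>0$ for this $j$ and some $k$, which has probability at most $Kb^n$. Likewise, if $h_\gamma$ is within $e^{-2a}$ of $h_{\gamma_k}$, then $E_{h_\gamma}e^{-(1-z)l_{jk}}\le b$. Acceptance implies $\sum_il_{jk}(X_i)\le0$ for this $k$ and some $j$, which again has probability at most $Kb^n$.

The index is therefore at least $-\log b$, which can be made arbitrarily close to $\rho$. A diagonal sequence of these tests has index $\rho$.
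\end{proof}

\section{Proof of Theorem \ref{ThmGuar}}

For the likelihood ratio test, take the priors to be uniform. Put $T_n=1+\sum_iS(X_i)$.

By B2, every point of $\Gamma$ is the vertex of a finite cone contained in $\Gamma$, of fixed shape and of diameter at most one. Shrink this cone toward its vertex by the factor $1/T_n$. On the resulting set the log-likelihood differs from its value at the vertex by at most one. The same applies to $\Theta$. Hence, for all $\theta$ and $\gamma$,
\[
m_h\ge cT_n^{-d}\prod_ih_\gamma(X_i),\qquad m_g\ge cT_n^{-d}\prod_ig_\theta(X_i).
\]
It follows that, for every $\theta$, both $\{LR_n\ge1\}$ and $\{BF_n\ge1\}$ are contained in
\[
E_\theta=\Big\{KT_n^d\,m_h\ge\prod_ig_\theta(X_i)\Big\}.
\]

Fix $0<\zeta<\min(1,p/d)$ and $0<r<\zeta\rho$. To a pair $(\theta,\gamma)$ assign $z=\zeta z_{\theta\gamma}$. Concavity gives $M_{\theta\gamma}(z)\le e^{-\zeta\rho}<e^{-r}$. For any density $f$, subadditivity of fractional powers and H\"older's inequality give
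\[
\int f^zg_{\theta'}^{1-z}\,d\mu\le M_{\theta\gamma}(z)+\|f-h_\gamma\|_1^z+\|g_{\theta'}-g_\theta\|_1^{1-z}.
\]
Since $L^1$ balls are convex, there are neighborhoods $A\ni\theta$ and $B\ni\gamma$ such that the left side is at most $e^{-r}$ for all $\theta'\in A$ and $f\in\mathcal H(B)$.

Pass to a finite cover. By \eqref{cover} and Markov's inequality,
\[
P_{g_\theta}(E_\theta)\le K\sum_{j\in J(\theta)}\int T_n^{dz_j}\,m_j^{z_j}\prod_ig_\theta(x_i)^{1-z_j}\,d\mu^n .
\]
We have $T_n^{dz_j}\le n^d\sum_k\{1+S(x_k)\}^{d\zeta}$. Apply Lemma~\ref{LemProd} to each of these $n$ terms. The $n-1$ factors with $i\ne k$ are at most $e^{-r}$. The remaining factor is at most
\[
\sup_{f\in\mathcal H(\Gamma)}\int(1+S)^{d\zeta}(f+g_\theta)\,d\mu ,
\]
which is bounded uniformly in $\theta$ by B3, because $d\zeta<p$. Therefore
\[
\sup_\theta P_{g_\theta}(E_\theta)\le Kn^{d+1}e^{-nr}.
\]
Exchanging the two families gives the same bound for the type II errors. Now let $r\uparrow\zeta\rho$ and $\zeta\uparrow\min(1,p/d)$. The last assertion of the theorem follows from Proposition~\ref{PropBench}. \qed

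\section{Proof of Theorem \ref{ThmLower}}\label{AppLower}

\paragraph{The families.}
Let $L\ge3$, $\delta=e^{-L}$ and $\delta_0=e^{-L^2}$. Let $W\ge1$ be a random variable with $P(W=1)\ge1/2$, whose law will be chosen at the end. We write $\xi$ for a point of the closed unit ball and $\xi^{(1)}$ for its first coordinate. Put $\xi_-=-\frac34e_1$ and $\xi_+=\frac34e_1$.

Choose smooth monotone functions $a_1$ and $a_2$ on $[-1,1]$ such that
\begin{align*}
a_1&=1/2\ \text{ on }[-1,-3/4], & a_1&=\delta\ \text{ on }[-1/2,1],\\
a_2&=\delta_0\ \text{ on }[-1,-1/2], & a_2&=\delta\ \text{ on }[0,1].
\end{align*}
With $a_1$ and $a_2$ evaluated at $\xi^{(1)}$, define a positive probability vector on $\{1,2,3,4\}$ by
\[
q_\xi=(a_1,\ a_2,\ 1-a_1-a_2-\delta_0,\ \delta_0).
\]
Then
\begin{equation}\label{flat}
q_{\xi_-}(1)=1/2,\qquad\text{and}\qquad q_\xi(1)=q_\xi(2)=\delta\ \text{ if }\xi^{(1)}\ge0 .
\end{equation}

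On $\R^d$ let $\eta(y)=\exp\{1-(1+|y|^2)^{1/2}\}$, so that $0<\eta\le\eta(0)=1$ and $|\nabla\log\eta|\le1$. Let $t=t_0\eta$ be the corresponding probability density. For $w\ge1$ define two densities on $\R^d\times\{0,1\}$ by
\begin{align*}
k_*(y,v)&=\tfrac12t(y),\\
k_\xi(y,v\,|\,w)&=\tfrac12\big\{t(y)+w^dt(w(y-\xi))\big\}\,b^v(1-b)^{1-v},\qquad b=\tfrac12\eta(w(\xi-\xi_-)).
\end{align*}

An observation is $X=(U,W,Y,V,Y',V')$. The measure $\mu$ is the product of the law of $W$ with counting and Lebesgue measures in the other coordinates. Let $\sigma$ be the permutation that exchanges $1$ with $2$ and $3$ with $4$. Set
\begin{align*}
g_\theta(x)&=q_\theta(u)\,k_\theta(y,v\,|\,w)\,k_*(y',v'),\\
h_\gamma(x)&=q_\gamma(\sigma u)\,k_*(y,v)\,k_\gamma(y',v'\,|\,w).
\end{align*}
These densities are positive and smooth in the parameters. They are identifiable because $E_{g_\theta}Y=\theta/2$ and $E_{h_\gamma}Y'=\gamma/2$. Applying $\sigma$ to $u$ and exchanging $(y,v)$ with $(y',v')$ interchanges the two families.

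Both the factor in braces and the factor $b^v(1-b)^{1-v}$ have logarithmic gradient in $\xi$ of norm at most $w$. For the second we use $b\le1/2$. Hence, for a constant $K_L$,
\begin{equation}\label{score}
S\le K_L+2W .
\end{equation}

\paragraph{The Chernoff index.}
H\"older's inequality in the coordinates other than $u$ gives
\[
M_{\theta\gamma}(z)\le\sum_{u=1}^4q_\theta(u)^{1-z}q_\gamma(\sigma u)^z .
\]
If $\theta^{(1)}\le-1/2$, take $z=1-1/L$. The terms $u=2,4$ are each at most $\delta_0^{1/L}=\delta$. The terms $u=1,3$ are each at most $\delta^{1-1/L}=e\delta$. The case $\gamma^{(1)}\le-1/2$ is symmetric. In the remaining case take $z=1/2$. The terms $u=1,2$ are each at most $\delta$, and the terms $u=3,4$ are each at most $\delta_0^{1/2}\le\delta$. In all cases the sum is at most $8\delta$, so
\begin{equation}\label{rhoL}
\rho\ge L-\log8>0 .
\end{equation}
In particular the families are disjoint, and B1 and B2 hold.

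\paragraph{Constants.}
Put
\[
c_1=\tfrac14t(3e_1),\qquad K_1=t_0+\sup_{w\ge1}w^dt(we_1/8),\qquad K_2=2(K_1/c_1)^2,\qquad w_n=(K_2/\delta)^{n/d}.
\]
The numbers $c_1$, $K_1$ and $K_2$ depend only on $d$. The following bounds are immediate from the definitions.
\begin{enumerate}
\item[(a)] If $|y|\le3$, then $k_\xi(y,0\,|\,w)\ge c_1$ and $k_*(y,v)\ge c_1$. Also $k_\xi(\xi,0\,|\,w)\ge c_1w^d$.
\item[(b)] If $w=1$ or $|y-\xi|\ge1/8$, then $k_\xi(y,0\,|\,w)\le K_1$ and $k_\xi(y,1\,|\,w)\le K_1\eta(w(\xi-\xi_-))$. Also $k_*\le K_1$.
\item[(c)] $k_{\xi_-}(y,v\,|\,w)\ge k_*(y,v)/2$.
\end{enumerate}

Let $\omega=(W_i,Y_i,V_i,Y_i',V_i')_{i\le n}$. Let $P_*$ be the law under which all the $W_i$, $(Y_i,V_i)$ and $(Y_i',V_i')$ are independent, the $W_i$ are distributed as $W$, and the pairs have density $k_*$. For $u=1,2$, let $x^u(\omega)$ be the sample obtained by adjoining $U_1=\dots=U_n=u$ to $\omega$. By (c) and \eqref{flat}, for every measurable set $E$,
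\begin{equation}\label{dom}
P_{g_{\xi_-}}\{x^1(E)\}\ge4^{-n}P_*(E),\qquad P_{h_{\xi_-}}\{x^2(E)\}\ge4^{-n}P_*(E).
\end{equation}
Both events used below include the requirement
\begin{equation}\label{rest}
W_i=1,\quad|Y_i|\le1,\quad|Y_i'|\le1,\quad V_i=V_i'=0\qquad(2\le i\le n).
\end{equation}

\paragraph{Local tests.}
Let $E_n$ be the set of $\omega$ that satisfy \eqref{rest} and
\[
W_1\ge w_n,\qquad|Y_1-\xi_+|\le1/8,\qquad|Y_1'-\xi_+|\le1/8,\qquad V_1=V_1'=0 .
\]
Take $\omega\in E_n$ and either of the samples $x^1(\omega)$ and $x^2(\omega)$. Omit from the $g$-likelihood the factor $\prod_ik_*(Y_i',V_i')$, which is free of $\theta$. By (a) and \eqref{flat}, what remains is at least
\[
(\delta c_1)^nw_n^d=(c_1K_2)^n>K_1^n
\]
at $\theta=Y_1$. By (b), it is at most $K_1^n$ when $|\theta-Y_1|\ge1/8$. Hence every maximizer lies within $1/4$ of $\xi_+$ and has first coordinate at least $1/2$.

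On $\{\theta^{(1)}\ge0\}$ the two samples have the same $g$-densities, observation by observation, by \eqref{flat}. They therefore have the same maximizers, and the same densities within distance $1/2$ of these maximizers. The same argument applies to the $h$-family. So $x^1(\omega)$ and $x^2(\omega)$ have the same fits.

A local test thus rejects on both samples with a common probability $\chi(\omega)$. By \eqref{dom},
\[
2R(C_n)\ge4^{-n}\int_{E_n}\chi\,dP_*+4^{-n}\int_{E_n}(1-\chi)\,dP_*=4^{-n}P_*(E_n).
\]
By independence under $P_*$, there is $c_2\in(0,1)$, depending only on $d$, such that
\begin{equation}\label{master}
R(C_n)\ge c_2^{\,n}\,P(W\ge w_n).
\end{equation}

\paragraph{The Bayes factor.}
Let $F_n$ be the set of $\omega$ that satisfy \eqref{rest} and
\[
W_1\ge w_n,\qquad2\le|Y_1|\le3,\qquad|Y_1'|\le1,\qquad V_1=1,\qquad V_1'=0 .
\]
On $x^1(F_n)$, (b) gives $\prod_ig_\theta(X_i)\le K_1^{2n}\eta(W_1(\theta-\xi_-))$ for all $\theta$. Hence $m_g\le K K_1^{2n}w_n^{-d}$. By (a) and \eqref{flat}, $\prod_ih_\gamma(X_i)\ge(\delta c_1^2)^n$ whenever $\gamma^{(1)}\ge0$. Hence $m_h\ge c(\delta c_1^2)^n$. Here $c$ and $K$ depend only on $d$ and the priors.

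Consequently $BF_n\ge c\,2^n>1$ on $x^1(F_n)$ for large $n$. By \eqref{dom}, after decreasing $c_2$ if necessary, this event has $g_{\xi_-}$-probability at least $c_2^{\,n}P(W\ge w_n)$. By symmetry, $\{BF_n<1\}$ has $h_{\xi_-}$-probability at least the same amount for large $n$. The first event is a type I error if $\lambda_n\le1$, and the second is a type II error if $\lambda_n>1$. Thus \eqref{master} also holds for $\{BF_n>\lambda_n\}$ when $n$ is large.

\paragraph{Choice of $W$ and $L$.}
Let $P(W=1)=1/2$ and $P(W\ge w)=w^{-p}/2$ for $w>1$. Then B3 follows from \eqref{score}, and \eqref{master} gives
\[
-\frac1n\log R(C_n)\le\frac pd(L+\log K_2)+\log(2/c_2).
\]
For large $L$ the right side is at most $(p/d+\eps)(L-\log8)$. Together with \eqref{rhoL}, this proves \eqref{lower}. \qed

\section{Proof of Corollary \ref{CorTail}}

Condition B3 holds for every $0<p<p_\tau$. Theorem~\ref{ThmGuar} therefore shows that the efficiency is at least $\min(1,p_\tau/d)$.

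For the converse, use the families of Appendix~\ref{AppLower}. Let $W$ take values in $\{2^j:j\ge0\}$, with
\[
P(W\ge2^j)=\min\{1/2,\tau(2^{j+2})\},\qquad j\ge1 .
\]
By \eqref{score}, for large $s$ we have $P_f(S>s)\le P(W>s/4)\le\tau(s)$. These families thus belong to the class considered. If $p_\tau\ge d$, there is nothing more to prove.

Otherwise fix $p>p_\tau$ and choose $s_k\to\infty$ with $\tau(s_k)\ge s_k^{-p}$. Let $n$ be the largest integer with $8w_n\le s_k$. For large $k$,
\[
P(W\ge w_n)\ge\tau(8w_n)\ge\tau(s_k)\ge(8w_{n+1})^{-p}.
\]
By \eqref{master}, both tests have index at most $(p/d)(L+\log K_2)+\log(1/c_2)$. Divide by $\rho$, use \eqref{rhoL}, and let $L\to\infty$ and then $p\downarrow p_\tau$. \qed

\section{Proof of Theorem \ref{ThmExact}}\label{AppExact}

We bound the probability of $\{LR_n\ge1\}$ from above and that of $\{LR_n>1\}$ from below.

\paragraph{Upper bound.}
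We may assume $\rho_I>0$. Fix $0<r<\rho_I$. For each $(\theta,\gamma)$ choose $0<z<z'<\kappa(\gamma)$ with $\psi_{\theta\gamma}(z)>r$. For $\Lambda=H_B/g_{\theta'}$ and $a>0$,
\[
E_{g_{\theta'}}\Lambda^z\le E_{g_{\theta'}}\{\min(\Lambda,a)^z\}+a^{z-z'}E_{g_{\theta'}}\Lambda^{z'}.
\]
The last expectation is bounded uniformly over $\theta'$ and all sufficiently small neighborhoods $B$ of $\gamma$. So the last term is small when $a$ is large. For fixed $a$, let $\theta'\to\theta$ and let $B$ shrink to $\gamma$. By bounded convergence and $L^1$ continuity, the first term on the right converges to a number at most $M_{\theta\gamma}(z)<e^{-r}$.

Hence there are neighborhoods $A$ and $B$ with $E_{g_{\theta'}}\Lambda^z\le e^{-r}$ for all $\theta'\in A$. Pass to a finite cover. If $LR_n\ge1$, then $\prod_iH_{B_j}(X_i)/g_\theta(X_i)\ge1$ for some $j\in J(\theta)$. Markov's inequality gives $\sup_\theta P_{g_\theta}(LR_n\ge1)\le Ne^{-nr}$.

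\paragraph{Lower bound: the tilted sample.}
Fix $\gamma$ and write $\kappa=\kappa(\gamma)$. Let $\theta$ minimize $\max_{0\le z\le\kappa}\psi_{\theta\gamma}(z)$, and let $r$ be the minimum. It suffices to show that the limit inferior in the theorem is at most $r$.

Let $\Omega_a$ be the set of $x$ at which the ratio of any two densities from the union of the families is at most $a$. By B1, $\Omega_a$ increases to the whole sample space as $a\to\infty$. For large $a$ and $z\in[0,1]$ put
\[
\psi_a(z)=-\log\int_{\Omega_a}g_\theta^{1-z}h_\gamma^z\,d\mu,\qquad
dQ_{a,z}=e^{\psi_a(z)}g_\theta^{1-z}h_\gamma^z\,1_{\Omega_a}\,d\mu .
\]
The identities \eqref{tilt} hold for $Q_{a,z}$ and $\psi_a$ on all of $[0,1]$. As $a\to\infty$, we have $\psi_a\to\psi_{\theta\gamma}$ uniformly on $[0,1]$, and $\psi_a'\to\psi_{\theta\gamma}'$ pointwise on $(0,1)$.

For such a law $Q=Q_{a,z}$, put
\[
D_h=D(Q\|h_\gamma),\qquad D_g=\min_{\theta'}D(Q\|g_{\theta'})=D(Q\|g_{\bar\theta}).
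\]
On $\Omega_a$ the functions $\log(h_{\gamma'}/g_{\theta'})$ are uniformly bounded and continuous in the parameters. They therefore obey the uniform law of large numbers under $Q$. For each $\eps'>0$ there is thus a neighborhood $B$ of $\gamma$ such that the event
\[
E_n=\Big\{\inf_{\gamma'\in B}\inf_{\theta'\in\Theta}\sum_{i=1}^n\log\frac{h_{\gamma'}(X_i)}{g_{\theta'}(X_i)}\ge n(D_g-D_h-\eps')\Big\}
\]
has $Q^n$-probability tending to one. By \eqref{com},
\begin{equation}\label{bulk}
P_{g_{\bar\theta}}(E_n)\ge e^{-nD_g-o(n)} .
\end{equation}
Fix $\eps>0$. We choose $Q$ according to the value of $\kappa$.

\paragraph{Case 1: $\kappa=1$.}
Here $r=\min_{\theta'}\rho_{\theta'\gamma}$. Take $z$ slightly larger than $z_{\theta\gamma}$, and then $a$ large. By \eqref{tilt}, we obtain $D_h<r$ and $D_g\le D(Q\|g_\theta)<r+\eps$. Applying \eqref{jensen} to $(\bar\theta,\gamma)$ gives $D_g\ge r>D_h$. For small $\eps'$ we then have $E_n\subset\{LR_n>1\}$, and \eqref{bulk} gives
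\[
P_{g_{\bar\theta}}(LR_n>1)\ge e^{-n(r+\eps)}\qquad\text{for all large }n.
\]

\paragraph{Case 2: $\kappa<1$.}
Take $a$ so large that $\max_{[0,\kappa]}\psi_a\le r+\eps$, and let $z$ attain this maximum. If $\psi_a'(z)>0$ then $z=\kappa$, and if $\psi_a'(z)<0$ then $z=0$. By \eqref{tilt}, it follows in every case that
\[
D(Q\|g_\theta)+\kappa\{D_h-D(Q\|g_\theta)\}^+=\psi_a(z)-z\psi_a'(z)+\kappa\{\psi_a'(z)\}^+=\psi_a(z).
\]
The function $x\mapsto x+\kappa(D_h-x)^+$ is nondecreasing. Therefore
\begin{equation}\label{cost}
D_g+\kappa(D_h-D_g)^+\le r+\eps .
\end{equation}

Put $s=(D_h-D_g)^++\eps'$. Suppose that $E_{n-1}$ occurs and that $H_B(X_n)>e^{ns}G(X_n)$. Choose $\gamma'\in B$ with $h_{\gamma'}(X_n)>e^{ns}G(X_n)$. Evaluating the numerator of $LR_n$ at $\gamma'$ shows that $\log LR_n\ge ns-(n-1)s>0$. By independence,
\begin{equation}\label{jump}
P_{g_{\bar\theta}}(LR_n>1)\ge e^{-nD_g-o(n)}\,P_{g_{\bar\theta}}(H_B/G>e^{ns}).
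\end{equation}

Let $\kappa<z_1<z_2<1$. Condition B4 gives $H\le K_0g_{\theta'}$ on $\{H\le G\}$, and $G\le K_0g_{\bar\theta}$ on $\{H>G\}$. For every $\theta'$, therefore,
\[
\int H_B^{z_1}g_{\theta'}^{1-z_1}d\mu\le K_0+\int_{\{H>G\}}H_B^{z_1}G^{1-z_1}d\mu\le K_0+K_0E_{g_{\bar\theta}}\{(H_B/G)^{z_1}\}.
\]
The supremum of the left side over $\theta'$ is infinite, since $z_1>\kappa$. So the last expectation is infinite. It follows that $P_{g_{\bar\theta}}(H_B/G>e^{ns})\ge e^{-nz_2s}$ for infinitely many $n$, for otherwise the expectation would be bounded by a convergent geometric series.

By \eqref{jump}, the limit inferior in the theorem is at most $D_g+z_2s$. Let $z_2\downarrow\kappa$ and $\eps'\downarrow0$. By \eqref{cost}, the resulting bound is at most $r+\eps$.

In both cases $\eps$ is arbitrary, and the proof is complete. \qed

\section{Proof of Theorem \ref{ThmBayes}}

Fix $0<r<\rho$ and a pair $(\theta,\gamma)$, and let $z=z_{\theta\gamma}$. For neighborhoods $A\ni\theta$ and $B\ni\gamma$, put $\underline g_A=\inf_{\theta'\in A}g_{\theta'}$. Let $\theta'\in A$ and $f\in\mathcal H(B)$. By B4 we have $f\le K_0\underline g_A$ on $\{H\le G\}$, and $g_{\theta'}\le K_0\underline g_A$ on $\{H>G\}$. In either case
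\[
(f/\underline g_A)^z\,g_{\theta'}\le K_0(f+g_{\theta'}).
\]

Let $A$ and $B$ shrink to their centers along a sequence, with any choices of $\theta'$ and $f$. The left side converges pointwise to $h_\gamma^zg_\theta^{1-z}$. The right side converges pointwise to $K_0(h_\gamma+g_\theta)$ and has constant integral $2K_0$. By generalized dominated convergence, the integral of the left side tends to $M_{\theta\gamma}(z)<e^{-r}$. We may therefore choose $A$ and $B$ so that this integral is at most $e^{-r}$ for all $\theta'\in A$ and $f\in\mathcal H(B)$.

Pass to a finite cover. By \eqref{cover}, $BF_n\ge1$ implies that for some $j\in J(\theta)$,
\[
Nm_j\ge m_g\ge\pi_g(A_j)\prod_i\underline g_{A_j}(X_i).
\]
Each $\pi_g(A_j)$ is positive. Markov's inequality with exponent $z_j$ and Lemma~\ref{LemProd} give $\sup_\theta P_{g_\theta}(BF_n\ge1)\le Ke^{-nr}$. \qed

\section{Proof of Theorem \ref{ThmReg}}

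Let $\mu$ be the product of the law of $W$ and Lebesgue measure. The density at $\beta$ is $\phi(|y-w\beta|)$, and B1 holds. We use the inequality
\begin{equation}\label{doubling}
\phi(\lambda s)\ge\lambda^{-(\nu+d)}\phi(s),\qquad\lambda\ge1 .
\end{equation}

\paragraph{The pairwise indices.}
For $0<z<1$, the integral $\int\phi(|y|)^{1-z}\phi(|y-v|)^zdy$ is a nonincreasing function of $|v|$. To see this, write each factor as an integral of indicators of balls; the volume common to two balls does not increase as their centers move apart. The substitution $y\mapsto v-y$ shows that the integral is unchanged when $z$ is replaced by $1-z$.

Thus $\psi_{\theta\gamma}\ge\psi_\Delta$, with equality for the closest pair. Moreover $\psi_\Delta$ is strictly concave and symmetric about $1/2$. In particular $\rho=\psi_\Delta(1/2)$, and $\psi_\Delta$ is strictly increasing on $[0,1/2]$.

\paragraph{Condition B4 and part (i).}
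Let $a$ and $b$ be the distances from $y$ to $w\Theta$ and to $w\Gamma$, so that $G=\phi(a)$ and $H=\phi(b)$. Let $r_0=\max\{|\beta|:\beta\in\Theta\cup\Gamma\}$. Since $a+b\ge|w|\Delta$, every $\beta\in\Theta\cup\Gamma$ satisfies
\[
|y-w\beta|\le a+2r_0|w|\le(1+4r_0/\Delta)\max(a,b).
\]
By \eqref{doubling}, B4 holds, and it also holds with the two families exchanged. Part (i) follows from Theorem~\ref{ThmBayes}, applied in both directions, and Proposition~\ref{PropBench}.

\paragraph{The integrability exponent.}
Fix $w$ and $0\le z\le1$. If $|y|\ge2r_0|w|$, then $|y-w\theta|\le3b$, so $H\le Kg_\theta$ by \eqref{doubling}. By B4 the same bound holds on $\{H\le G\}$. The remaining set of $y$ has volume at most $K|w|^d$. On it $H\le\phi(0)$ and $g_\theta\le\phi(|w|\Delta/2)$. Hence, uniformly in $\theta$,
\[
\int H^zg_\theta^{1-z}\,dy\le K+K(1+|w|)^{z(\nu+d)-\nu}.
\]
The right side is integrable under the law of $W$ if $z<\kappa_*$.

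Conversely, let $B$ be a neighborhood of a point of $\Gamma$; it has positive volume. If $|w|\ge1$ and $y\in wB$, then
\[
\frac{H_B}G\ge\frac{\phi(0)}{\phi(|w|\Delta)}\ge c|w|^{\nu+d},\qquad g_\theta\ge\phi(2r_0|w|)\ge c|w|^{-\nu-d}.
\]
The set $wB$ has volume proportional to $|w|^d$. Hence, for every $\theta$ and all large $u$,
\begin{equation}\label{power}
P_{g_\theta}(H_B/G>u)\ge c\,E\big\{|W|^{-\nu};\ |W|>Ku^{1/(\nu+d)}\big\}\ge c\,u^{-\kappa_*}.
\end{equation}
The last step restricts $|W|$ to an interval of the form $(x,2x]$ and uses the tail of $W$. Since $H_B/g_\theta\ge H_B/G$, we conclude that $\kappa(\gamma)=\min(1,\kappa_*)$ for all $\gamma$. By \eqref{trunc},
\[
\rho_I=\psi_\Delta(\min\{\kappa_*,1/2\}).
\]

\paragraph{Part (ii).}
Theorem~\ref{ThmExact} identifies $\rho_I$ as the limit inferior for the type I error. In Appendix~\ref{AppExact}, the only bound that was restricted to a subsequence is the one on the last factor of \eqref{jump}. By \eqref{power}, that bound now holds for all large $n$, so the limit exists. Exchanging the families gives the same limit for the type II error.

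A threshold below one can only increase the type I error, and a threshold above one can only increase the type II error. So no sequence of thresholds has a larger index. Finally, $\rho_I=\rho$ if and only if $\kappa_*\ge1/2$, that is, $d\le2\alpha+\nu$.

\paragraph{Part (iii).}
Fix $0<z<1$, and put $l_s(y)=\log\{\phi(|y-se_1|)/\phi(|y|)\}$. Then
\[
J_z(s):=1-\int\phi(|y|)^{1-z}\phi(|y-se_1|)^z\,dy=\int\big(1-z+ze^{l_s}-e^{zl_s}\big)\,\phi(|y|)\,dy .
\]
The gradient of $\log\phi(|y|)$ is bounded, so $|l_s|\le K|s|$. Taylor expansion and dominated convergence give $J_z(s)\sim z(1-z)I_0s^2/2$ as $s\to0$. Here $I_0\in(0,\infty)$ is the Fisher information for a shift of $\epsilon$ along $e_1$. Since $0\le J_z\le1$, we also have $J_z(s)\le Ks^2$ for all $s$.

If $\alpha>2$, then $EW^2<\infty$. Dominated convergence yields, as $\Delta\to0$,
\[
\psi_\Delta(z)=-\log\{1-EJ_z(W\Delta)\}\sim\tfrac12z(1-z)I_0\,E(W^2)\,\Delta^2 .
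\]
Hence $\psi_\Delta(\kappa_*)/\psi_\Delta(1/2)\to4\kappa_*(1-\kappa_*)$. \qed

\begin{thebibliography}{99}

\bibitem[Bahadur(1967)]{bahadur}
Bahadur, R. R. (1967). An optimal property of the likelihood ratio statistic. \emph{Proc. Fifth Berkeley Symp. Math. Statist. Probab.} 1, 13--26.

\bibitem[Bahadur and Raghavachari(1972)]{br}
Bahadur, R. R. and Raghavachari, M. (1972). Some asymptotic properties of likelihood ratios on general sample spaces. \emph{Proc. Sixth Berkeley Symp. Math. Statist. Probab.} 1, 129--152.

\bibitem[Birg\'e(1981)]{birge}
Birg\'e, L. (1981). Vitesses maximales de d\'ecroissance des erreurs et tests optimaux associ\'es. \emph{Z. Wahrsch. Verw. Gebiete} 55, 261--273.

\bibitem[Chernoff(1952)]{chernoff}
Chernoff, H. (1952). A measure of asymptotic efficiency for tests of a hypothesis based on the sum of observations. \emph{Ann. Math. Statist.} 23, 493--507.

\bibitem[Cox(1961)]{cox61}
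Cox, D. R. (1961). Tests of separate families of hypotheses. \emph{Proc. Fourth Berkeley Symp. Math. Statist. Probab.} 1, 105--123.

\bibitem[Cox(1962)]{cox62}
Cox, D. R. (1962). Further results on tests of separate families of hypotheses. \emph{J. Roy. Statist. Soc. Ser. B} 24, 406--424.

\bibitem[Ferguson(1982)]{ferguson}
Ferguson, T. S. (1982). An inconsistent maximum likelihood estimate. \emph{J. Amer. Statist. Assoc.} 77, 831--834.

\bibitem[Hoeffding(1965)]{hoeffding}
Hoeffding, W. (1965). Asymptotically optimal tests for multinomial distributions. \emph{Ann. Math. Statist.} 36, 369--401.

\bibitem[Huber(1965)]{huber}
Huber, P. J. (1965). A robust version of the probability ratio test. \emph{Ann. Math. Statist.} 36, 1753--1758.

\bibitem[Ibragimov and Has'minskii(1981)]{ih}
Ibragimov, I. A. and Has'minskii, R. Z. (1981). \emph{Statistical Estimation: Asymptotic Theory}. Springer.

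\bibitem[Le Cam(1973)]{lecam73}
Le Cam, L. (1973). Convergence of estimates under dimensionality restrictions. \emph{Ann. Statist.} 1, 38--53.

\bibitem[Le Cam(1986)]{lecam86}
Le Cam, L. (1986). \emph{Asymptotic Methods in Statistical Decision Theory}. Springer.

\bibitem[Le Cam(1990)]{lecam90}
Le Cam, L. (1990). Maximum likelihood: an introduction. \emph{Internat. Statist. Rev.} 58, 153--171.

\bibitem[Li et~al.(2018)]{lly}
Li, X., Liu, J. and Ying, Z. (2018). Chernoff index for Cox test of separate parametric families. \emph{Ann. Statist.} 46, 1--29. Statement numbers refer to arXiv:1606.08248 (June 2016).

\bibitem[Mosonyi et~al.(2020)]{msw}
Mosonyi, M., Szil\'agyi, Z. and Weiner, M. (2020). On the error exponents of binary state discrimination with composite hypotheses. arXiv:2011.04645.

\bibitem[Rukhin(1993)]{rukhin}
Rukhin, A. L. (1993). Bahadur efficiency of tests of separate hypotheses and adaptive test statistics. \emph{J. Amer. Statist. Assoc.} 88, 161--165.

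\bibitem[Schwarz(1978)]{schwarz}
Schwarz, G. (1978). Estimating the dimension of a model. \emph{Ann. Statist.} 6, 461--464.

\bibitem[Vera-Sig\"uenza and Esposito(2026)]{ve}
Vera-Sig\"uenza, E. and Esposito, A. R. (2026). Finite sample bounds for composite hypothesis testing. arXiv:2608.28068.

\bibitem[Vuong(1989)]{vuong}
Vuong, Q. H. (1989). Likelihood ratio tests for model selection and non-nested hypotheses. \emph{Econometrica} 57, 307--333.

\bibitem[Zeitouni et~al.(1992)]{zzm}
Zeitouni, O., Ziv, J. and Merhav, N. (1992). When is the generalized likelihood ratio test optimal? \emph{IEEE Trans. Inform. Theory} 38, 1597--1602.

\end{thebibliography}

\end{document}
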